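\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\argmin}{\operatornamewithlimits{argmin}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}{Example}[section]

\title{On an Overparameterization that Gives\\ Policy Gradient Its Optimal Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The variance-reduced policy gradient method TSIVR-PG maximizes a concave utility of the occupancy measure with $\tilde\cO(\epsilon^{-2})$ samples, provided that the policy satisfies an overparameterization assumption. We observe that no nontrivial smooth soft-max policy satisfies this assumption, and we ask whether some parameterization nevertheless delivers its conclusion. We construct one. It has two parameters per state-action pair and uses no knowledge of the transitions or the utility. Under it, for every smooth concave utility and every exploratory initial distribution, plain policy gradient finds an $\epsilon$-optimal policy in $\tilde\cO(\epsilon^{-1})$ iterations, and unmodified TSIVR-PG does so with $\tilde\cO(\epsilon^{-2})$ samples. No parameterization with bounded logit gradients has better exponents. For cumulative rewards, polylogarithmically many truncated gradient steps suffice. All hidden factors are polynomial in the problem parameters, and no regularization, natural gradient or landscape assumption is used.
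\end{abstract}

\section{Introduction}
Policy gradient (PG) methods for reinforcement learning run gradient ascent on the parameters of a policy, so their speed depends on how the policy is parameterized. We study this dependence for soft-max policies
\begin{equation}\label{eq:softmax}
\pi_\theta(a|s)=\frac{\exp\{\psi(s,a;\theta)\}}{\sum_{a'}\exp\{\psi(s,a';\theta)\}}
\end{equation}
with a smooth logit function $\psi$, and for the general utility problem
\begin{equation}\label{eq:problem}
\max_\theta\ R(\theta):=F(\lambda^{\pi_\theta}),\qquad
\lambda^\pi(s,a):=\sum_{t\ge0}\gamma^t\,\mathbb P(s_t=s,a_t=a\mid\pi,s_0\sim\xi).
\end{equation}
Here $F$ is concave. A linear $F$ gives the usual cumulative reward.

Zhang, Ni, Yu, Szepesv\'ari and Wang \cite{ZNYSW} introduced the truncated variance-reduced method TSIVR-PG for \eqref{eq:problem}. They proved that it finds a global $\epsilon$-optimum with $\tilde\cO(\epsilon^{-2})$ samples when $\psi$ is \emph{overparameterized}, meaning that $\theta\mapsto\lambda^{\pi_\theta}$ has uniformly Lipschitz local inverses. As stated, this hypothesis forces $\lambda^{\pi_\theta}$ to be constant (Proposition \ref{prop:vacuous}). The idea behind it could still be right, which leads to our question.
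\begin{quote}
\emph{Can one choose $\psi$, without knowing the MDP, so that TSIVR-PG does find a global $\epsilon$-optimum with $\tilde\cO(\epsilon^{-2})$ samples?}
\end{quote}

There are two obstacles. First, PG can suppress an optimal action before its merit becomes visible. With tabular logits, recovery can take exponential time even when gradients are exact \cite{LWCC}. Second, polynomial-time recovery is not enough. With $\tilde\cO(\epsilon^{-2})$ samples, the gradient is known only to accuracy about $\epsilon$. We therefore need the gradient norm to stay proportional to the optimality gap throughout the run, although the landscape contains points where this fails (Example \ref{ex:bandit}).

\textbf{Main results.} We answer the question affirmatively, with a logit function that we call the \emph{floor parameterization}. Let $K$ bound $|\cS||\cA|$, $(1-\gamma)^{-1}$, $1/\min_s\xi(s)$, the smoothness constants of $F$, and $\log(1/\epsilon)$. Our $\psi$ depends only on $|\cS|$, $|\cA|$ and $K$.
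\begin{itemize}
\item With exact gradients and a constant step size, plain PG is $\epsilon$-optimal after $K^{\cO(1)}\epsilon^{-1}$ iterations (Theorem \ref{thm:exact}).
\item The last iterate of TSIVR-PG is $\cO(\epsilon)$-optimal with high probability after $K^{\cO(1)}\epsilon^{-2}$ samples (Theorem \ref{thm:main}).
\item For cumulative rewards, $K^{\cO(1)}$ truncated gradient steps suffice, and the sample bound $K^{\cO(1)}\epsilon^{-2}$ holds without variance reduction (Theorem \ref{thm:linear}).
\end{itemize}
The exponents of $\epsilon$ are optimal (Proposition \ref{prop:lower}). The exponents of $K$ are very large, and we have not tried to reduce them. The results establish what a parameterization can achieve in principle, and we do not propose ours as a practical architecture.

\textbf{Technical contribution.} The proof has two ingredients.
\begin{itemize}
\item The extra parameters store a lower bound, or floor, for each action probability. Gradient ascent moves probabilities quickly above their floors, but lowers the floors slowly. A smooth proximal layer produces this behavior under ordinary Euclidean gradient steps.
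\item A potential function shows that the floors of optimal actions can fall only as the optimality gap falls. Each iterate therefore covers the optimal occupancy measure up to a factor $K^{\cO(1)}$. Thus gradient domination is proved along the iterates, and need not be assumed.
\end{itemize}

\section{Related Works}
Hidden convexity of general utility problems was exploited in \cite{ZKBSW}. The closest works to ours are \cite{ZNYSW} and its single-loop successor \cite{BFH}, which obtain $\tilde\cO(\epsilon^{-2})$ samples under nearly identical overparameterization assumptions. Barakat et al.\ \cite{BCYTB} prove gradient domination for the direct parameterization. For cumulative rewards, variance-reduced methods attain $\tilde\cO(\epsilon^{-2})$, up to an additive bias, under Fisher non-degeneracy \cite{FBKH} or weak gradient domination \cite{CPR}. These are again hypotheses on the landscape. Policy mirror descent attains this rate by a non-Euclidean update \cite{Lan}.

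For tabular soft-max PG, Mei et al.\ \cite{MXSS} prove an $\cO(1/t)$ rate, and normalized steps give a geometric rate \cite{MGDSS}. Both depend on the smallest probability that the run ever gives to an optimal action. Li et al.\ \cite{LWCC} show that plain soft-max PG can need $|\cS|^{2^{\Omega(1/(1-\gamma))}}$ iterations. The escort \cite{Escort} and Hadamard \cite{LCW} parameterizations were proposed as alternatives, but their global guarantees also involve constants that are not explicit. Polynomial bounds are available after changing the objective, with a log-barrier \cite{AKLM,ZKOB}, or with a Tsallis regularizer, a matching parameterization and a projection-like step \cite{LTMM}. To our knowledge, our rates have not previously been obtained with polynomial constants for plain PG or TSIVR-PG without a landscape assumption.

We borrow several ideas. Overparameterization can act as a preconditioner \cite{ACH}, and reparameterized gradient flows can realize mirror flows \cite{AW,LWLA}. Layers defined by optimization problems appear in \cite{AK}. Changing a policy at two speeds is in the spirit of \cite{BV}. Our treatment of cumulative rewards uses the non-uniform smoothness found in \cite{MGDSS}.

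\section{Problem Formulation}
Consider an MDP with finite spaces $\cS$ and $\cA$, unknown transitions, discount factor $\gamma$ and initial distribution $\xi$. Let $n=|\cS||\cA|$, and index vectors in $\RR^n$ by $i=(s,a)$. Write $\lambda(\theta)=\lambda^{\pi_\theta}$ and $d^\pi(s)=\sum_a\lambda^\pi(s,a)$. Let $\lambda^*$ maximize $F$ over the occupancy measures of all policies, and define the optimality gap
$$\Delta(\theta):=F(\lambda^*)-R(\theta).$$
Unmarked norms are Euclidean or spectral. As in \cite{ZNYSW}, logit functions must satisfy the following condition, which keeps the importance weights under control.

\begin{assumption}\label{as:psi}
Each $\psi(s,a;\cdot)$ is twice differentiable on a Euclidean space, with $\|\nabla_\theta\psi\|\le\ell_\psi$ and $\|\nabla^2_\theta\psi\|\le L_\psi$ everywhere.
\end{assumption}

We describe the class of problems by one integer $K$.

\begin{assumption}\label{as:K}
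We have $n\le K$, $(1-\gamma)^{-1}\le K$, $\min_s\xi(s)\ge1/K$ and $e^{-K}\le\epsilon\le1$. The utility $F:\RR^n\to\RR$ is concave, and for all $\lambda,\lambda'$,
$$\|\nabla F(\lambda)\|_\infty\le K,\qquad\|\nabla F(\lambda)-\nabla F(\lambda')\|_\infty\le K\|\lambda-\lambda'\|.$$
\end{assumption}

The condition on $\xi$ is the usual exploration assumption \cite{AKLM,MXSS,LTMM}. The hard instances of \cite{LWCC} satisfy it. Throughout, $\cO(\cdot)$ hides only absolute constants, and in a vector identity $\cO(x)$ denotes a vector of norm $\cO(x)$. We take $K$ to exceed a sufficiently large absolute constant. Then
\begin{equation}\label{eq:basic}
1/K\le d^\pi(s)\le K,\qquad \Delta(\theta)\le2K^2\le e^{2K}\epsilon.
\end{equation}
We use the following known bounds.

\begin{lemma}[{\cite[Lemma 5.3]{ZNYSW}}]\label{lem:known}
Under Assumptions \ref{as:psi} and \ref{as:K}:\\
{\bf(i)} $\|\nabla\log\pi_\theta(a|s)\|\le2\ell_\psi$, $\|\nabla^2\log\pi_\theta(a|s)\|\le2(L_\psi+\ell_\psi^2)$ and $\|\nabla R(\theta)\|\le2\ell_\psi K^3$;\\
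{\bf(ii)} $\|\lambda(\theta)-\lambda(\theta')\|_1\le2\ell_\psi K^2\|\theta-\theta'\|$;\\
{\bf(iii)} $\nabla R$ is Lipschitz with constant $14K^5(\ell_\psi^2+L_\psi)$.
\end{lemma}

The overparameterization hypothesis \cite[Assumption 5.11]{ZNYSW} provides $\theta^*$ and $\ell_\theta>0$ with the following property. For every $\theta$ and every small $t>0$, some $\theta'$ satisfies
\begin{equation}\label{eq:over}
\lambda(\theta')=(1-t)\lambda(\theta)+t\lambda(\theta^*),\qquad
\|\theta'-\theta\|\le\ell_\theta\,t\,\|\lambda(\theta)-\lambda(\theta^*)\|.
\end{equation}

\begin{proposition}\label{prop:vacuous}
If $\psi$ satisfies Assumption \ref{as:psi} and property \eqref{eq:over}, then $\lambda(\cdot)$ is constant.
\end{proposition}

One might ask for a landscape condition only at policies better than the initial one. This does not help either.

\begin{example}[Flat points above the initial value]\label{ex:bandit}
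Take one state, three actions and $R=\pi(a_1)+0.9\,\pi(a_2)$. A parameterization chosen without knowing the rewards must contain a policy with $\pi(a_2)\ge1-\epsilon$. For small $\epsilon$, this policy beats the uniform one and has gap about $0.1$. Yet
$\|\nabla R\|=\|0.1\nabla\pi(a_1)-0.9\nabla\pi(a_3)\|\le2\ell_\psi\epsilon$.
\end{example}

We therefore design $\psi$ so that the iterates never reach such points.

\section{The Parameterization and the Algorithm}
\subsection{The Floor Parameterization}
Fix
$$\Lambda=K^{17},\qquad\kappa=K/\Lambda,\qquad\iota=\Lambda^{-13}.$$
A point $w=(u,z)\in\RR^n\times\RR^n$ specifies a policy $\pi$, floors $f$ and a scalar $h$ by
\begin{equation}\label{eq:h}
\pi_{sa}=\frac{e^{u_{sa}}}{\sum_{a'}e^{u_{sa'}}},\qquad f_i=e^{\kappa z_i},\qquad h(w)=\log\sum_i\frac{f_i}{\pi_i}.
\end{equation}
On the hypersurface $\{h=0\}$, each probability is at least its floor. Let $\phi(x)=\frac1{20}\sqrt{\iota^2+x^2}$. For $\theta\in\RR^{2n}$, define
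\begin{equation}\label{eq:layer}
w(\theta)=(u(\theta),z(\theta))=\argmin_{w}\Big\{\tfrac12\|w-\theta\|^2+\phi(h(w))\Big\},
\qquad\psi(s,a;\theta)=u_{sa}(\theta).
\end{equation}
Near the hypersurface, \eqref{eq:layer} is almost the projection onto it, so gradient ascent slides along it. The floors move slowly because $z$ enters through the small factor $\kappa$. The same policy occurs with many different floors, which lets the floors record which actions have been pushed down in the past.

We always start at $\theta_0=(0,z_0)$, where every entry of $z_0$ is $-\kappa^{-1}\log(n|\cA|)$. Then $h(\theta_0)=0$ and the initial policy is uniform.

\begin{lemma}\label{lem:regular}
The objective in \eqref{eq:layer} is $\frac12$-strongly convex, and $w(\theta)=\theta$ whenever $h(\theta)=0$. The Jacobian $D(\theta)$ of $w(\cdot)$ is symmetric, has norm at most $2$, and is $\cO(\Lambda^{26})$-Lipschitz. Hence $\psi$ satisfies Assumption \ref{as:psi} with $\ell_\psi=2$ and $L_\psi=\cO(\Lambda^{26})$, and it represents every policy of full support. Under Assumption \ref{as:K}, $\nabla R$ is $\Lambda^{27}$-Lipschitz.
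\end{lemma}

Evaluating $\psi$ requires solving a strongly convex problem of condition number $K^{\cO(1)}$, which involves no samples. As usual, we treat $\psi$ and its gradient as exactly computable.

\subsection{The TSIVR-PG Algorithm}
We recall one epoch of the algorithm of \cite{ZNYSW}. For a trajectory $\tau$ of length $H$ drawn from $\pi_\theta$ and a target $\theta'$, let $\omega_t=\prod_{k\le t}\pi_{\theta'}(a_k|s_k)/\pi_\theta(a_k|s_k)$ and
$$\widehat\lambda(\tau|\theta,\theta')=\sum_{t<H}\gamma^t\omega_t\mathbf e_{s_ta_t},\qquad
\widehat g(\tau|\theta,\theta',r)=\sum_{t<H}\gamma^t\omega_t\,r(s_t,a_t)\sum_{k\le t}\nabla\log\pi_{\theta'}(a_k|s_k).$$
Their means are $\lambda_H(\theta')$ and $\nabla\lambda_H(\theta')^\top r$, where $\lambda_H$ is the sum in \eqref{eq:problem} restricted to $t<H$ \cite[Proposition E.1]{ZNYSW}.

An epoch has $m$ iterations and uses quasi-rewards $r_j=\nabla F(\lambda_j)$, with $r_{-1}=r_0$. At $j=0$, the estimates $\lambda_0$ and $g_0$ are the averages of $\widehat\lambda(\tau|\theta_0,\theta_0)$ and $\widehat g(\tau|\theta_0,\theta_0,r_0)$ over $N$ trajectories. At $j\ge1$, a batch $\cB_j$ of $B$ trajectories is drawn from $\pi_{\theta_j}$, and
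\begin{align}
\lambda_j&=\lambda_{j-1}+\frac1B\sum_{\tau\in\cB_j}\big[\widehat\lambda(\tau|\theta_j,\theta_j)-\widehat\lambda(\tau|\theta_j,\theta_{j-1})\big],\label{eq:lamrec}\\
g_j&=g_{j-1}+\frac1B\sum_{\tau\in\cB_j}\big[\widehat g(\tau|\theta_j,\theta_j,r_{j-1})-\widehat g(\tau|\theta_j,\theta_{j-1},r_{j-2})\big].\label{eq:grec}
\end{align}
Every iteration ends with the truncated step
\begin{equation}\label{eq:trunc}
\theta_{j+1}=\theta_j+\min\{\eta,\delta/\|g_j\|\}\,g_j .
\end{equation}
The next epoch, if there is one, starts from $\theta_m$.

\section{Sample Efficiency under the Floor Parameterization}
In Sections \ref{sec:dom} and \ref{sec:global}, Assumption \ref{as:K} holds and $\psi$ is given by \eqref{eq:layer}. All proofs are in the appendix.

\subsection{Gradient Domination along the Iterates}\label{sec:dom}
Fix $w=(u,z)$. Let $\lambda$ be the occupancy measure of the policy with logits $u$, and put $J(u)=F(\lambda)$ and $G=\nabla J(u)$. The weights $q_i=e^{-h}f_i/\pi_i$ sum to one. With $\bar q_s=\sum_aq_{sa}$, we have
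\begin{equation}\label{eq:gradh}
\partial h/\partial u_{sa}=\bar q_s\pi_{sa}-q_{sa},\qquad\nabla_zh=\kappa q.
\end{equation}
Split $(G,0)$ into its components tangent and normal to the level set of $h$:
\begin{equation}\label{eq:split}
(G,0)=p+\mu\nabla h,\qquad p=(p_u,p_z)\perp\nabla h.
\end{equation}
Then $p_z=-\mu\kappa q$. Since $\|q\|\ge K^{-1/2}$ and $\|\nabla_uh\|\le\sqrt2$, it follows that
\begin{equation}\label{eq:mu}
\|\nabla h\|\ge1/\Lambda,\qquad|\mu|\le K^{-1/2}\Lambda\|p\|,\qquad\|G\|\le\Lambda\|p\|.
\end{equation}
We measure how far the floors of optimal actions have fallen by the potential
$$Y(w)=\sum_i\sqrt{\lambda^*_i/f_i}.$$
The next lemma is the core of the analysis.

\begin{lemma}\label{lem:key}
Suppose that $|h(w)|\le\frac12$, $Y(w)\le K^8$ and $\Delta:=F(\lambda^*)-J(u)>0$. Then
$$\sum_i\frac{\lambda_i^*}{\lambda_i}\le2\Lambda,\qquad\Delta\le2\Lambda^2\|p\|,\qquad
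\langle\nabla Y(w),p\rangle\le K^6\,\frac{\|p\|^2}{\Delta}.$$
\end{lemma}

Along the flow $\dot w=p$, the ratio $\|p\|^2/\Delta$ is the derivative of $\log(1/\Delta)$. So $Y$ grows by at most $K^6$ each time the gap shrinks by a factor $e$, and the hypothesis $Y\le K^8$ persists until the gap reaches $\epsilon$. It remains to show that inexact Euclidean steps in $\theta$ follow the direction $p$.

Call a step $\theta'=\theta+\alpha g/\|g\|$, with $g\ne0$ and $\alpha>0$, \emph{admissible} if
\begin{enumerate}
\item[(a)] $\|g-\nabla R(\theta)\|\le\Lambda^{-10}\|g\|$ and $\alpha\le\Lambda^{-36}$; and
\item[(b)] either $\alpha\le\Lambda^{-37}\|g\|$ or $F$ is linear.
\end{enumerate}
Let $x(\theta)=\theta-w(\theta)$ denote the displacement caused by the layer.

\begin{lemma}\label{lem:step}
Suppose that $\|x(\theta)\|\le\Lambda^{-6}$, and evaluate $h$ and $p$ at $w(\theta)$. Then $|h|\le\iota$ and $\nabla R(\theta)=p+\cO(\Lambda^{-4}\|p\|)$. Moreover, every admissible step from $\theta$ satisfies\\
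{\bf(i)} $w(\theta')-w(\theta)=\alpha p/\|p\|+\cO(\Lambda^{-4}\alpha)$;\\
{\bf(ii)} $\|x(\theta')\|^2\le\|x(\theta)\|^2+\cO(\Lambda^{-16}\alpha)$;\\
{\bf(iii)} $R(\theta')-R(\theta)\ge\frac12\alpha\|\nabla R(\theta)\|$.
\end{lemma}

Together, the two lemmas give the statement that replaces the overparameterization assumption.

\begin{lemma}\label{lem:path}
Let $\theta_0,\dots,\theta_T$ be generated by admissible steps of lengths $\alpha_t$, with $\sum_{t<T}\alpha_t\le\Lambda^3$. Then every step satisfies Lemma \ref{lem:step}(iii). For every $t\le T$ with $\Delta(\theta_t)>\epsilon$,
$$\lambda^*\le2\Lambda\,\lambda(\theta_t)\ \text{ entrywise},\qquad
\Delta(\theta_t)\le3\Lambda^2\|\nabla R(\theta_t)\|,\qquad
\sum_{k<t}\alpha_k<12K\Lambda^2 .$$
\end{lemma}

\subsection{Convergence Towards Global Optimality}\label{sec:global}
We begin with exact gradients.

\begin{theorem}\label{thm:exact}
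Let $\theta_{t+1}=\theta_t+\eta\nabla R(\theta_t)$ with $0<\eta\le\Lambda^{-37}$. Then, for all $t\ge1$,
$$\Delta(\theta_t)\le\max\Big\{e^{-K},\ \frac{18\Lambda^4}{\eta t}\Big\}.$$
\end{theorem}

Letting $\eta\to0$ gives the same bound for gradient flow, with $\eta t$ replaced by time. For estimated gradients we need two more lemmas. The first shows that errors of order $\epsilon$ are tolerated, even if they are adversarial.

\begin{lemma}\label{lem:trunc}
Let $\delta\le\Lambda^{-36}$, $\eta=4\Lambda^2\delta/\epsilon$ and $M=\lceil12K\Lambda^2/\delta\rceil$. Suppose that $\eta\le\Lambda^{-37}$ or that $F$ is linear. Run $M$ steps of \eqref{eq:trunc} with any vectors satisfying $\|g_t-\nabla R(\theta_t)\|\le\Lambda^{-13}\epsilon$. Let $T$ be the first $t<M$ with $\eta\|g_t\|\le\delta$, or $T=M$ if there is none. Then $\Delta(\theta_T)\le\epsilon$.
\end{lemma}

The second is a high-probability counterpart of the variance bound in \cite[Lemma 5.8]{ZNYSW}.

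\begin{lemma}\label{lem:est}
There is an absolute constant $c>0$ with the following property. Let $H=2K^2$, $e^{-2K}\le\sigma\le1/(4H)$, $N\ge\sigma^{-2}$ and $B\ge m$. Suppose that $\delta\le\sigma$ or $m=1$. Then one epoch from any starting point satisfies, with probability at least $1-e^{-2K}$,
$$\max_{j<m}\|g_j-\nabla R(\theta_j)\|\le K^c\sigma.$$
\end{lemma}

In the next two theorems we take
$$\sigma=K^{-c}\Lambda^{-40}\epsilon,\qquad H=2K^2,\qquad N=\lceil\sigma^{-2}\rceil,$$
and we define $\eta$, $M$ and $T$ from $\delta$ as in Lemma \ref{lem:trunc}.

\begin{theorem}\label{thm:main}
Run one epoch of TSIVR-PG with $\delta=\sigma$ and $B=m=M$. With probability at least $1-e^{-K}$, the last iterate satisfies $\Delta(\theta_m)\le2\epsilon$. The number of sampled transitions is at most $H(N+mB)=K^{\cO(1)}\epsilon^{-2}$.
\end{theorem}

For cumulative rewards, the truncation radius need not be proportional to $\epsilon$. With $m=1$, the algorithm is truncated minibatch REINFORCE.

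\begin{theorem}\label{thm:linear}
Let $F$ be linear, and run $M$ epochs with $B=m=1$ and $\delta=\Lambda^{-36}$. With probability at least $1-e^{-K}$, we have $\Delta(\theta_T)\le\epsilon$. The run takes $M=K^{\cO(1)}$ gradient steps and $K^{\cO(1)}\epsilon^{-2}$ samples. With exact gradients, the conclusion holds surely.
\end{theorem}

\subsection{Optimality of the Exponents}
Standard arguments show that no other parameterization improves the exponents of $\epsilon$. Part (i) below extends the tabular lower bound of \cite{MXSS}, and part (ii) is the usual two-point bound (cf.\ \cite{AMK}).

\begin{proposition}\label{prop:lower}
{\bf(i)} Take one state, two actions and $R=\pi(a_1)$. For any $\psi$ satisfying Assumption \ref{as:psi}, gradient ascent from the uniform policy with $\eta\le1/(4\ell_\psi^2)$ has $\Delta(\theta_t)\ge1/(2+8\ell_\psi^2\eta t)$.\\
{\bf(ii)} For three states, two actions, uniform $\xi$ and $\gamma=\frac12$, any algorithm needs $\Omega(\epsilon^{-2})$ transitions in the worst case to find an $\epsilon$-optimal policy with probability $2/3$.
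\end{proposition}

Our network has one hyperparameter $K$ and serves all accuracies down to $e^{-K}$. We do not know whether a single network achieves these rates, with polynomial constants, for all $\epsilon>0$ at once.

\begin{thebibliography}{99}\small
\bibitem{AKLM} A. Agarwal, S. Kakade, J. Lee, and G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. \emph{JMLR}, 22(98), 2021.
\bibitem{AW} E. Amid and M. Warmuth. Reparameterizing mirror descent as gradient descent. In \emph{NeurIPS}, 2020.
\bibitem{AK} B. Amos and J. Z. Kolter. OptNet: Differentiable optimization as a layer in neural networks. In \emph{ICML}, 2017.
\bibitem{ACH} S. Arora, N. Cohen, and E. Hazan. On the optimization of deep networks: Implicit acceleration by overparameterization. In \emph{ICML}, 2018.
\bibitem{AMK} M. G. Azar, R. Munos, and H. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. \emph{Machine Learning}, 91(3), 2013.
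\bibitem{BCYTB} A. Barakat, S. Chakraborty, P. Yu, P. Tokekar, and A. S. Bedi. On the global optimality of policy gradient methods in general utility reinforcement learning. In \emph{NeurIPS}, 2025.
\bibitem{BFH} A. Barakat, I. Fatkhullin, and N. He. Reinforcement learning with general utilities: Simpler variance reduction and large state-action space. In \emph{ICML}, 2023.
\bibitem{BV} M. Bowling and M. Veloso. Multiagent learning using a variable learning rate. \emph{Artificial Intelligence}, 136(2), 2002.
\bibitem{CPR} L. Cesani, M. Papini, and M. Restelli. Variance-reduced policy gradient is nearly minimax-optimal. arXiv:2610.13692, 2026.
\bibitem{FBKH} I. Fatkhullin, A. Barakat, A. Kireeva, and N. He. Stochastic policy gradient methods: Improved sample complexity for Fisher-non-degenerate policies. In \emph{ICML}, 2023.
\bibitem{LTMM} S. Labbi, D. Tiapkin, P. Mangold, and E. Moulines. Beyond softmax and entropy: Convergence rates of policy gradients with $f$-SoftArgmax parameterization \& coupled regularization. arXiv:2601.12604, 2026.
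\bibitem{Lan} G. Lan. Policy mirror descent for reinforcement learning: Linear convergence, new sampling complexity, and generalized problem classes. \emph{Mathematical Programming}, 198, 2023.
\bibitem{LWCC} G. Li, Y. Wei, Y. Chi, and Y. Chen. Softmax policy gradient methods can take exponential time to converge. arXiv:2102.11270, 2021.
\bibitem{LWLA} Z. Li, T. Wang, J. Lee, and S. Arora. Implicit bias of gradient descent on reparametrized models: On equivalence to mirror descent. In \emph{NeurIPS}, 2022.
\bibitem{LCW} J. Liu, J. Chen, and K. Wei. On the linear convergence of policy gradient under Hadamard parameterization. arXiv:2305.19575, 2023.
\bibitem{MGDSS} J. Mei, Y. Gao, B. Dai, C. Szepesv\'ari, and D. Schuurmans. Leveraging non-uniformity in first-order non-convex optimization. In \emph{ICML}, 2021.
\bibitem{Escort} J. Mei, C. Xiao, B. Dai, L. Li, C. Szepesv\'ari, and D. Schuurmans. Escaping the gravitational pull of softmax. In \emph{NeurIPS}, 2020.
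\bibitem{MXSS} J. Mei, C. Xiao, C. Szepesv\'ari, and D. Schuurmans. On the global convergence rates of softmax policy gradient methods. In \emph{ICML}, 2020.
\bibitem{Pin} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Annals of Probability}, 22(4), 1994.
\bibitem{ZKOB} J. Zhang, J. Kim, B. O'Donoghue, and S. Boyd. Sample efficient reinforcement learning with REINFORCE. In \emph{AAAI}, 2021.
\bibitem{ZKBSW} J. Zhang, A. Koppel, A. S. Bedi, C. Szepesv\'ari, and M. Wang. Variational policy gradient method for reinforcement learning with general utilities. In \emph{NeurIPS}, 2020.
\bibitem{ZNYSW} J. Zhang, C. Ni, Z. Yu, C. Szepesv\'ari, and M. Wang. On the convergence and sample efficiency of variance-reduced policy gradient method. arXiv:2102.08607, 2021.
\end{thebibliography}

\newpage
\appendix

\section{Proof of Proposition \ref{prop:vacuous}}
\begin{proof}
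The function $V(\theta)=\|\lambda(\theta)-\lambda(\theta^*)\|^2$ is bounded and differentiable. In \eqref{eq:over} we have $V(\theta')=(1-t)^2V(\theta)$ and $\|\theta'-\theta\|\le\ell_\theta t\sqrt{V(\theta)}$. Letting $t\to0$ gives
$$\|\nabla V(\theta)\|\ge2\sqrt{V(\theta)}/\ell_\theta\qquad\text{for every }\theta.$$
We now use the standard penalization argument behind Ekeland's principle. Fix $\bar\theta$ and $b>0$, and let $\theta_b$ maximize $V(\theta)-b\|\theta-\bar\theta\|^2$. Then $V(\theta_b)\ge V(\bar\theta)$, and
$$\|\nabla V(\theta_b)\|=2b\|\theta_b-\bar\theta\|\le2\sqrt{b\sup V}.$$
Hence $V(\bar\theta)\le\ell_\theta^2b\sup V$. Letting $b\to0$ gives $V(\bar\theta)=0$.
\end{proof}

\section{Proof of Lemma \ref{lem:regular}}
\begin{proof}
The function $h$ is the log-sum-exp of the functions $l_i(w)=\kappa z_i-\log\pi_i$. Along any unit direction, $|l_i'|\le3$, $0\le l_i''\le1$ and $|l_i'''|\le2$. Indeed, the last two are the variance and the third central moment of a variable in $[-1,1]$. Taking moments under the distribution $q$,
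$$h'=\mathbb E\,l',\qquad h''=\mathbb E\,l''+\mathrm{Var}(l'),\qquad
h'''=\mathbb E\,l'''+3\,\mathrm{Cov}(l',l'')+\mathbb E(l'-\mathbb E\,l')^3.$$
Thus $\|\nabla h\|\le3$, $0\preceq\nabla^2h\preceq10I$ and $\|\nabla^3h\|=\cO(1)$. Also $|\phi'|\le\frac1{20}$, $0\le\phi''\le\iota^{-1}$ and $|\phi'''|=\cO(\iota^{-2})$. For $P=\phi\circ h$, it follows that
$$\nabla^2P=\phi'\nabla^2h+\phi''\nabla h\nabla h^\top\succeq-\tfrac12I,\qquad
\|\nabla^2P\|=\cO(\Lambda^{13}),\qquad\|\nabla^3P\|=\cO(\Lambda^{26}).$$
So the objective in \eqref{eq:layer} is $\frac12$-strongly convex. Its optimality condition and the inverse function theorem give
\begin{equation}\label{eq:opt}
x(\theta)=\phi'(h)\nabla h,\qquad D(\theta)=\big(I+\phi'\nabla^2h+\phi''\nabla h\nabla h^\top\big)^{-1},
\end{equation}
with the right-hand sides evaluated at $w(\theta)$. Hence $D$ is symmetric, $\|D\|\le2$, and the derivative of $D$ has norm at most $8\|\nabla^3P\|=\cO(\Lambda^{26})$.

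If $h(\theta)=0$, then $w=\theta$ satisfies the optimality condition, since $\phi'(0)=0$. For any $u$, we can make $h(u,z)=0$ by adding a constant to all entries of $z$. Thus every logit vector is represented. Finally, Lemma \ref{lem:known}(iii) bounds the Lipschitz constant of $\nabla R$ by $\cO(K^5\Lambda^{26})\le\Lambda^{27}$.
\end{proof}

\section{Proof of Lemma \ref{lem:key}}
\begin{proof}
Let $A$ be the advantage function of $\pi$ for the reward $r=\nabla F(\lambda)$. The soft-max gradient formula and the performance difference identity \cite{AKLM} state that
\begin{equation}\label{eq:pdl}
G_i=\lambda_iA_i,\qquad\langle r,\lambda'-\lambda\rangle=\sum_i\lambda_i'A_i=\sum_i\frac{\lambda'_i}{\lambda_i}G_i
\end{equation}
for every occupancy measure $\lambda'$. Put $\rho_i=\lambda^*_i/\lambda_i$ and $y_i=\lambda_i^*/f_i$. By concavity and \eqref{eq:pdl},
\begin{equation}\label{eq:gap}
\Delta\le\langle\rho,G\rangle.
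\end{equation}
Let $d$ and $d^*$ be the state marginals of $\lambda$ and $\lambda^*$. Since $y_iq_i=e^{-h}d(s)\rho_i$, the bounds \eqref{eq:basic} give
\begin{equation}\label{eq:compare}
\rho_i\le2Ky_iq_i,\qquad y_iq_i\le2K\rho_i.
\end{equation}
Therefore $\|\rho\|_1\le2K\sum_iy_i\le2KY^2\le2\Lambda$, which is the first claim. The second follows from \eqref{eq:gap} and \eqref{eq:mu}.

For the third claim, note that $Y$ depends only on $z$ and that $p_z=-\mu\kappa q$. Hence
\begin{equation}\label{eq:dY}
\langle\nabla Y,p\rangle=\frac{\kappa^2\mu}{2}\sum_i\sqrt{y_i}\,q_i.
\end{equation}
If $\mu\le0$, there is nothing to prove. Let $\mu>0$. Substituting \eqref{eq:split} and \eqref{eq:gradh} into \eqref{eq:gap} gives
$$\Delta\le\langle\rho,p_u\rangle+\mu\sum_s\bar q_s\frac{d^*(s)}{d(s)}-\mu\langle\rho,q\rangle.$$
Since $d^*(s)/d(s)\le K^2$, we obtain
$$\Delta+\mu\langle\rho,q\rangle\le W:=2\Lambda\|p\|+K^2\mu.$$
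Thus each of $\Delta$, $\mu\langle\rho,q\rangle$ and $K^2\mu$ is at most $W$. By Cauchy--Schwarz and \eqref{eq:compare},
$$\mu\sum_i\sqrt{y_i}\,q_i\le\mu\Big(n\sum_iy_iq_i^2\Big)^{1/2}\le\big(2K^2\mu\cdot\mu\langle\rho,q\rangle\big)^{1/2}\le\sqrt2\,W.$$
By \eqref{eq:mu}, $W\le K^2\Lambda\|p\|$, so $\kappa W\le K^3\|p\|$. Now \eqref{eq:dY} yields
\[\langle\nabla Y,p\rangle\le\kappa^2W\le\kappa^2W^2/\Delta\le K^6\|p\|^2/\Delta.\qedhere\]
\end{proof}

\section{Proof of Lemma \ref{lem:step}}
\begin{proof}
By \eqref{eq:opt} and \eqref{eq:mu}, $|\phi'(h)|\le\Lambda^{-5}$. Since $20\phi'(h)=h/\sqrt{\iota^2+h^2}$, this forces $|h|\le\iota$. Consequently
$$\phi''(h)=\frac{\iota^2}{20(\iota^2+h^2)^{3/2}}\ge\frac1{60\iota},\qquad\phi''\|\nabla h\|^2\ge\frac{\Lambda^{11}}{60}.$$
Let $\nu=\nabla h/\|\nabla h\|$ and $\Pi=I-\nu\nu^\top$. We have
$$D_0:=(I+\phi''\nabla h\nabla h^\top)^{-1}=\Pi+\frac{\nu\nu^\top}{1+\phi''\|\nabla h\|^2},\qquad D=(I-\phi'D\nabla^2h)D_0 .$$
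It follows that
\begin{equation}\label{eq:D}
\|D-\Pi\|=\cO(\Lambda^{-5}),\qquad\|D\nu\|=\cO(\Lambda^{-11}).
\end{equation}
The chain rule gives $\nabla R(\theta)=D\cdot(G,0)$, while $p=\Pi\cdot(G,0)$. As $\|G\|\le\Lambda\|p\|$, we get $\nabla R(\theta)=p+\cO(\Lambda^{-4}\|p\|)$.

Now take an admissible step, and write $v=w(\theta')-w(\theta)$. Condition (a) implies $p\ne0$ and $g=p+\cO(\Lambda^{-4}\|p\|)$. By Lemma \ref{lem:regular}, $\|v\|\le2\alpha$ and
\begin{equation}\label{eq:v}
v=D(\theta'-\theta)+\cO(\Lambda^{26}\alpha^2)=D(\theta'-\theta)+\cO(\Lambda^{-10}\alpha).
\end{equation}

\noindent{\bf Proof of (i).} We have $\theta'-\theta=\alpha p/\|p\|+\cO(\Lambda^{-4}\alpha)$. Insert this into \eqref{eq:v}, and use \eqref{eq:D} and $\Pi p=p$.

\medskip\noindent{\bf Proof of (ii).} By the symmetry of $D$, condition (a) and \eqref{eq:D},
$$|\langle\nu,\theta'-\theta\rangle|\le\alpha\Big(\frac{\|D\nu\|\,\|G\|}{\|g\|}+\Lambda^{-10}\Big)=\cO(\Lambda^{-10}\alpha).$$
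Likewise, \eqref{eq:v} and \eqref{eq:D} give $|\langle\nu,v\rangle|=\cO(\Lambda^{-10}\alpha)$. The vector $x(\theta)$ is parallel to $\nu$ by \eqref{eq:opt}, and $x(\theta')-x(\theta)=\theta'-\theta-v$ has norm at most $3\alpha$. Hence
$$\|x(\theta')\|^2\le\|x(\theta)\|^2+2\Lambda^{-6}\cdot\cO(\Lambda^{-10}\alpha)+9\alpha^2\le\|x(\theta)\|^2+\cO(\Lambda^{-16}\alpha).$$

\noindent{\bf Proof of (iii).} Condition (a) gives $\langle\nabla R(\theta),\theta'-\theta\rangle\ge\frac34\alpha\|\nabla R(\theta)\|$. It therefore suffices to show that
$$E:=R(\theta')-R(\theta)-\langle\nabla R(\theta),\theta'-\theta\rangle=\cO(\Lambda^{-9}\alpha\|p\|).$$
If $\alpha\le\Lambda^{-37}\|g\|$, then smoothness gives $|E|\le\Lambda^{27}\alpha^2\le\Lambda^{-10}\alpha\|g\|$, as required.

Otherwise $F$ is linear. Let $v_u$ be the $u$-block of $v$, and let $\pi'$ and $d'$ be the policy and state occupancy at $\theta'$. By \eqref{eq:pdl},
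$$R(\theta')-R(\theta)=\sum_s\frac{d'(s)}{d(s)}\sum_a\frac{\pi'_{sa}}{\pi_{sa}}G_{sa}.$$
Here $\pi'_{sa}/\pi_{sa}=\exp\{(v_u)_{sa}-c_s\}$ for some $|c_s|\le2\alpha$, and $\sum_aG_{sa}=0$. So the inner sum equals $\sum_a(v_u)_{sa}G_{sa}+\cO(\alpha^2\sum_a|G_{sa}|)$. Also $d'(s)/d(s)=1+\cO(K^3\alpha)$, by Lemma \ref{lem:known}(ii) and \eqref{eq:basic}. Hence
$$R(\theta')-R(\theta)=\langle G,v_u\rangle+\cO(K^3\alpha^2\|G\|).$$
By \eqref{eq:v}, $\langle G,v_u\rangle=\langle\nabla R(\theta),\theta'-\theta\rangle+\cO(\Lambda^{26}\alpha^2\|G\|)$. Thus $E=\cO(\Lambda^{27}\alpha^2\|p\|)$, and $\alpha\le\Lambda^{-36}$ finishes the proof.
\end{proof}

\section{Proof of Lemma \ref{lem:path}}
\begin{proof}
Write $\Delta_t$, $Y_t$ and $p_t$ for the values at iterate $t$.

\textbf{Step 1: the displacement stays small.} We have $x(\theta_0)=0$. By induction and Lemma \ref{lem:step}(ii), $\|x(\theta_t)\|^2\le\cO(\Lambda^{-16}\cdot\Lambda^3)\le\Lambda^{-12}$ for all $t\le T$. So Lemma \ref{lem:step} applies at every iterate. In particular,
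\begin{equation}\label{eq:gain}
\Delta_t-\Delta_{t+1}\ge\tfrac12\alpha_t\|\nabla R(\theta_t)\|\ge\tfrac13\alpha_t\|p_t\|,
\end{equation}
and the gaps are nonincreasing.

\textbf{Step 2: $Y_t\le K^8$ whenever $\Delta_t>\epsilon$.} Initially $f_i=1/(n|\cA|)$, so
$$Y_0\le\sqrt{n|\cA|}\cdot\sqrt{n\|\lambda^*\|_1}\le K^2.$$
Let $\Delta_t>\epsilon$, and assume that $Y_k\le K^8$ for all $k<t$. For such $k$, we have $\|\nabla Y(w(\theta_k))\|\le\kappa Y_k\le1$. Let $v=w(\theta_{k+1})-w(\theta_k)$. Since $e^b\le1+b+b^2$ for $|b|\le1$,
\begin{align*}
Y_{k+1}-Y_k&\le\langle\nabla Y(w(\theta_k)),v\rangle+\kappa^2Y_k\|v\|^2\\
&\le K^6\alpha_k\|p_k\|/\Delta_k+\cO(\Lambda^{-4}\alpha_k)\\
&\le3K^6\log(\Delta_k/\Delta_{k+1})+\cO(\Lambda^{-4}\alpha_k).
\end{align*}
The second line uses Lemmas \ref{lem:step}(i) and \ref{lem:key}. The third uses \eqref{eq:gain} and $1-b\le\log(1/b)$. By \eqref{eq:basic}, $\log(\Delta_0/\Delta_t)<2K$. Summing over $k<t$ gives
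$$Y_t\le K^2+6K^7+\cO(\Lambda^{-1})\le K^8.$$

\textbf{Step 3: conclusion.} Lemma \ref{lem:key} now applies whenever $\Delta_t>\epsilon$. It gives $\lambda^*\le2\Lambda\lambda(\theta_t)$ and $\Delta_t\le2\Lambda^2\|p_t\|\le3\Lambda^2\|\nabla R(\theta_t)\|$. Combining this with \eqref{eq:gain} gives $\Delta_{k+1}\le\Delta_k\exp\{-\alpha_k/(6\Lambda^2)\}$ for $k<t$. Hence $\sum_{k<t}\alpha_k\le6\Lambda^2\log(\Delta_0/\Delta_t)<12K\Lambda^2$.
\end{proof}

\section{Proof of Theorem \ref{thm:exact}}
\begin{proof}
Take $\epsilon=e^{-K}$. Since $\nabla R$ is $\Lambda^{27}$-Lipschitz, the gaps $\Delta_t$ are nonincreasing for all $t$. Suppose that the first $t$ steps satisfy the hypotheses of Lemma \ref{lem:path} and that $\Delta_t>\epsilon$. That lemma shows that $\nabla R(\theta_t)\ne0$ and that the path so far has length less than $12K\Lambda^2$. The next step has length at most $4K^3\eta\le\Lambda^{-36}$, by Lemma \ref{lem:known}(i). It is therefore admissible, and the total length stays below $\Lambda^3$.

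By induction, whenever $\Delta_t>\epsilon$ we have
$$\Delta_{t+1}\le\Delta_t-\frac\eta2\|\nabla R(\theta_t)\|^2\le\Delta_t-\frac{\eta\Delta_t^2}{18\Lambda^4}.$$
Thus $1/\Delta_t$ increases by at least $\eta/(18\Lambda^4)$ per step until the gap is at most $\epsilon$.
\end{proof}

\section{Proof of Lemma \ref{lem:trunc}}
\begin{proof}
For $t<T$ we have $\|g_t\|>\delta/\eta=\epsilon/(4\Lambda^2)$. So the gradient error is at most $4\Lambda^{-11}\|g_t\|$, and the step has length $\delta<\eta\|g_t\|$. These steps are admissible, and their total length is at most $M\delta\le\Lambda^3$. Hence Lemma \ref{lem:path} applies.

Suppose that $\Delta(\theta_T)>\epsilon$. The lemma gives $T\delta<12K\Lambda^2$, so $T<M$. It also gives
$$\|g_T\|\ge\frac{\epsilon}{3\Lambda^2}-\Lambda^{-13}\epsilon>\frac{\epsilon}{4\Lambda^2},$$
which contradicts the definition of $T$.
\end{proof}

\section{Proof of Lemma \ref{lem:est}}
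\begin{proof}
Write $a\lesssim b$ for $a\le K^{\cO(1)}b$. We use Pinelis's inequality \cite[Theorem 3.5]{Pin}: if a martingale $X_k$ in a Hilbert space starts at zero and has increments bounded by constants $b_k$ with $\sum_kb_k^2\le b^2$, then
$$\mathbb P\big(\sup\nolimits_k\|X_k\|\ge t\big)\le2e^{-t^2/(2b^2)}.$$
We apply it three times with $t=\sqrt{6K}\,b$, revealing one trajectory at a time. The total failure probability is at most $6e^{-3K}\le e^{-2K}$.

\textbf{Step 1: the summands.} For $1\le j<m$ we have $\|\theta_j-\theta_{j-1}\|\le\sigma$. By Lemma \ref{lem:known}(i), $|\log\omega_t|\le4H\sigma\le1$, so $|\omega_t-1|\lesssim\sigma$. Each summand in \eqref{eq:lamrec} therefore has norm $\lesssim\sigma$. Hence, surely,
\begin{equation}\label{eq:rmove}
\|r_j-r_{j-1}\|_\infty\le K\|\lambda_j-\lambda_{j-1}\|\lesssim\sigma.
\end{equation}
The two terms of a summand in \eqref{eq:grec} differ in their weights, quasi-rewards and scores. Each of these is $\lesssim1$ and changes by $\lesssim\sigma$. So these summands also have norm $\lesssim\sigma$.

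\textbf{Step 2: the occupancy error.} The errors $\lambda_j-\lambda_H(\theta_j)$ are values of a martingale. Its first $N$ increments have norm $\lesssim1/N$, and the remaining ones, at most $mB$ in number, have norm $\lesssim\sigma/B$. Thus $b^2\lesssim1/N+m\sigma^2/B\le2\sigma^2$. The first application gives
\begin{equation}\label{eq:lamerr}
\max_{j<m}\|\lambda_j-\lambda_H(\theta_j)\|\lesssim\sigma.
\end{equation}

\textbf{Step 3: the gradient error.} Let $Z_j=g_j-\nabla\lambda_H(\theta_j)^\top r_{j-1}$. The quantities $\theta_j$, $\theta_{j-1}$, $r_{j-1}$ and $r_{j-2}$ are determined before $\cB_j$ is drawn. So the differences $Z_j-Z_0$ are values of a martingale with $b^2\lesssim m\sigma^2/B$. The second application gives $\max_j\|Z_j-Z_0\|\lesssim\sigma$.

In $Z_0$, replace $r_0$ by the deterministic vector $\nabla F(\lambda_H(\theta_0))$. By \eqref{eq:lamerr}, this changes $Z_0$ by $\lesssim\sigma$. What remains is an average of $N$ independent centered vectors of norm $\lesssim1$. The third application gives $\|Z_0\|\lesssim\sigma$.

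\textbf{Step 4: the bias.} We have $\gamma^H\le e^{-2K}\le\sigma$. Therefore $\|\lambda_H(\theta)-\lambda(\theta)\|_1\le K\sigma$. For $\|r\|_\infty\le K$, the policy gradient formula gives
$$\|(\nabla\lambda_H(\theta)-\nabla\lambda(\theta))^\top r\|\le4K\sum_{t\ge H}(t+1)\gamma^t\lesssim\sigma.$$
By \eqref{eq:rmove} and \eqref{eq:lamerr}, $\|r_{j-1}-\nabla F(\lambda(\theta_j))\|_\infty\lesssim\sigma$. Since $\nabla R=\nabla\lambda^\top\nabla F(\lambda)$ and $\|\nabla\lambda\|\lesssim1$, we conclude that $\|g_j-\nabla R(\theta_j)\|\lesssim\|Z_j\|+\sigma\lesssim\sigma$ for all $j<m$.
\end{proof}

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:linear}}
Since $\epsilon\ge e^{-K}$ and $K$ is large, the chosen $\sigma$ lies in $[e^{-2K},1/(4H)]$. Also $K^c\sigma\le\Lambda^{-13}\epsilon$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Here $\delta\le\Lambda^{-36}$ and $\eta=4K^{-c}\Lambda^{-38}\le\Lambda^{-37}$. On the event of Lemma \ref{lem:est}, Lemma \ref{lem:trunc} gives $\Delta(\theta_T)\le\epsilon$. Each later step has the form $\eta_tg_t$, with $\eta_t\le\Lambda^{-27}$ and $\eta_t\|g_t\|\le\delta$. By smoothness,
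$$R(\theta_{t+1})-R(\theta_t)\ge\eta_t\langle\nabla R(\theta_t),g_t\rangle-\frac{\eta_t}2\|g_t\|^2\ge-\delta\|g_t-\nabla R(\theta_t)\|.$$
The total loss after time $T$ is thus at most $M\delta\Lambda^{-13}\epsilon\le\epsilon$. The sample count follows from $N=K^{\cO(1)}\epsilon^{-2}$ and $m=B=K^{\cO(1)}\epsilon^{-1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:linear}]
Here $M=\lceil12K\Lambda^{38}\rceil\le e^K$. Apply Lemma \ref{lem:est} to each epoch, conditionally on its starting point. With probability at least $1-Me^{-2K}\ge1-e^{-K}$, all gradient errors are at most $\Lambda^{-13}\epsilon$. Lemma \ref{lem:trunc} then gives the claim, and it applies directly to exact gradients. The number of sampled transitions is $MNH=K^{\cO(1)}\epsilon^{-2}$.
\end{proof}

\section{Proof of Proposition \ref{prop:lower}}
\begin{proof}
{\bf Proof of (i).} The gap is $\Delta=\pi_\theta(a_2)$, so $\|\nabla\log\Delta\|\le2\ell_\psi$. Step $t$ therefore has length at most $2\ell_\psi\eta\Delta_t$, and $\log(1/\Delta)$ increases by at most $4\ell_\psi^2\eta\Delta_t\le1$. Since $e^b\le1+2b$ on $[0,1]$, we get $1/\Delta_{t+1}\le1/\Delta_t+8\ell_\psi^2\eta$. Finally, $1/\Delta_0=2$.

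\medskip\noindent{\bf Proof of (ii).} Let $\epsilon\le1/16$. Make two states absorbing, with rewards $1$ and $0$. At the third state, which has reward $0$, the two actions lead to the rewarding state with probabilities $\frac12+4\epsilon$ and $\frac12-4\epsilon$, in an unknown order, and otherwise to the other absorbing state. The gap of a policy is $8\epsilon/3$ times the probability of the worse action. An $\epsilon$-optimal policy therefore reveals the order. Each transition contributes $\cO(\epsilon^2)$ to the Kullback--Leibler divergence between the two orders. By Pinsker's inequality, $\Omega(\epsilon^{-2})$ transitions are needed.
\end{proof}

\end{document}
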